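# Non-interactive Locally Private PCA across the BBP Transition in the Gaussian Spiked Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Principal Component Analysis (PCA) under non-interactive $\epsilon$-local differential privacy when each of $n$ users holds $m$ records and protects all of them. The records follow $\mathcal N(0,I_p+\lambda P)$, where $P$ is an unknown projector of rank $k\le 3p/4$ and $\lambda\le1$ is known. Let $\theta=\lambda\sqrt{m/p}$, so that $\theta=1$ is the Baik–Ben Arous–Péché (BBP) threshold of one user's data. For all $\theta\le2$ and $\epsilon\le1$, we show that the minimax squared subspace distance is $k\min\{1,N^*/(n\epsilon^2)\}$ up to universal constants. Here $N^*$ has order $p^2(1-\theta)/\theta^2$ below the threshold, $k^{1/3}p^{5/3}$ in a window of width $(k/p)^{1/3}$ around it, and $kp/(\theta-1)^2$ above it. The upper bound is attained in polynomial time.

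## 1 Introduction

In the local model of differential privacy, data holders randomize their own data before a server sees it. [Wang and Xu, 2019] studied PCA in the non-interactive version of this model. Their algorithms add noise to each user's covariance matrix, and they describe the cost of privacy as a reduction of the sample size from $n$ to $n\epsilon^2$.

Their motivating example is a network of hospitals, but their theory gives each party one record. A hospital has many records and can compute on them before adding noise. It could, for instance, report its own principal subspace. For fixed rank, that subspace has non-vanishing correlation with the truth only above the BBP threshold [Baik *et al.*, 2005; Paul, 2007]. This leads to the following question.

***How far can local computation improve on covariance perturbation, and what happens at the threshold?***

We answer it for the Gaussian spiked model used in the experiments of Wang and Xu, with known spike $\lambda\le 1$, rank $k\le3p/4$, signal strength $\theta=\lambda\sqrt{m/p}\le2$ and pure privacy $\epsilon\le1$. Our contributions are as follows.

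1. We prove a lower bound for all non-interactive protocols, including those with public randomness. With $\omega=(k/p)^{1/3}$, a small constant relative error requires $n\epsilon^2$ of the following order.

   | Local signal | Required $n\epsilon^2$ |
   |---|---|
   | $\theta\le1-\omega$ | $p^2(1-\theta)/\theta^2$ |
   | $1-\omega\le\theta\le1+\omega$ | $k^{1/3}p^{5/3}$ |
   | $1+\omega\le\theta\le2$ | $kp/(\theta-1)^2$ |

2. We give an efficient protocol that matches the lower bound at every sample size, with no logarithmic loss. Near the threshold, users privatize a resolvent of their data.

For example, take $k=\lambda=1$ and constant $\epsilon$. The number of users needed is of order $p^2$ if each has $p/2$ records, $p^{5/3}$ if each has $p$ records, and $p$ if each has $2p$ records.

## 2 Related Work

The closest work is [Wang and Xu, 2019], which adapts the mechanism of [Dwork *et al.*, 2014]. Remark 1 compares the bounds. [Li *et al.*, 2024] find near-optimal rates for federated spiked PCA. They protect single records, and their algorithm assumes that each local estimate is already informative. For one record per user and rank one they obtain a lower bound of order $p^2/(n\epsilon^2)$ and leave its attainment open. For pure non-interactive privacy and $\lambda=1$, our rate in that case is $\min\{1,p^3/(n\epsilon^2)\}$.

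[Kent *et al.*, 2024] study user-level local privacy for means and densities, and find other phase transitions in the number of records per user. Averaging local spectral projectors, without privacy, is analyzed in [Fan *et al.*, 2019]. Sample eigenvectors near the BBP threshold are studied for fixed rank in [Bloemendal *et al.*, 2016], with $p^{o(1)}$ losses, and critical limit laws for deformed Gaussian ensembles appear in [Bao *et al.*, 2026]. We know of no earlier private or communication-constrained lower bound that resolves the critical window.

Several of our tools are borrowed. Combining private Fisher information with the van Trees inequality follows [Barnes *et al.*, 2020]. The randomizer is a Gaussian form of the hemisphere mechanism of [Duchi *et al.*, 2013]. Our edge estimates adapt the test vectors of [Ledoux and Rider, 2010] to the band reduction of [Bloemendal and Virág, 2016]. Gaussian integration by parts with posterior replicas is standard for spiked models [Lelarge and Miolane, 2019].

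## 3 Preliminaries

The letters $c,C$ denote positive universal constants that may change between occurrences. We use standard Gaussian and spherical concentration bounds [Vershynin, 2018] without comment.

### 3.1 Local Differential Privacy and Private Minimax Risk

User $i$ holds $X_i\in\mathbb R^{m\times p}$ and releases $Z_i\sim Q_i(\cdot\mid X_i)$ in a standard Borel space. The channels may depend on a public seed that is independent of the data.

**Definition 1.** The protocol is *non-interactive $\epsilon$-LDP* if $Q_i(E\mid X)\le e^\epsilon Q_i(E\mid X')$ for every seed, user $i$, event $E$ and pair $X,X'\in\mathbb R^{m\times p}$.

We identify the Grassmannian $\mathbb G_{p,k}$ with the projectors of rank $k$. The loss of an estimate $\hat P\in\mathbb G_{p,k}$ is
$$\|\sin\Theta(\hat P,P)\|_F^2=k-\operatorname{tr}\hat PP.$$
The private minimax risk $\mathcal M_n^{\rm Nint}$ is the infimum, over protocols and estimators, of the worst expected loss over $P$.

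### 3.2 Calculus on the Grassmannian

Let $dP$ be the uniform probability measure and $P^\perp=I-P$. Use the metric in which a tangent vector $\dot P$ has squared length $\frac12\|\dot P\|_F^2$. For symmetric $A$, put $g_A(P)=\operatorname{tr}AP$. Rotating one basis vector of $P$ at a time gives
$$\nabla g_A\cdot\nabla g_B=4\operatorname{tr}(PAP^\perp BP),\qquad \Delta g_A=2(k\operatorname{tr}A-p\,g_A).\tag{1}$$

We use the following facts for $2k<p$ [James and Constantine, 1974; Strichartz, 1975]. The space $L^2(\mathbb G_{p,k})$ is an orthogonal sum of inequivalent, absolutely irreducible $O(p)$-modules $\mathcal H_\alpha$, indexed by partitions $\alpha$ with at most $k$ parts. On $\mathcal H_\alpha$, the operator $-\Delta$ equals
$$\Lambda_\alpha=\sum_j2\alpha_j(2\alpha_j+p-2j).$$
The reproducing kernel of $\mathcal H_\alpha$ is $(\dim\mathcal H_\alpha)\,\phi_\alpha$, where $|\phi_\alpha|\le1$. Averaging a highest weight vector over the stabilizer of $P$ gives
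$$\phi_\alpha(P,P')=\mathbb E\prod_{j\le k}{\det}_j(Y^TP'Y)^{\alpha_j-\alpha_{j+1}}.\tag{2}$$
Here $\det_j$ is the leading principal minor of order $j$. The matrix $Y$ has columns $x_j+\mathrm i y_j$, where $(x_j)$ and $(y_j)$ are independent uniform orthonormal $k$-frames in the range and kernel of $P$.

## 4 Minimax Rates

### 4.1 Class of Distributions

All $nm$ records are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=I+\lambda P$. Rescaling does not affect the problem. After rescaling by $1/\sqrt{5p(1+\lambda)}$, this is the experimental model of [Wang and Xu, 2019]. Unless stated otherwise, we assume
$$1\le k\le 3p/4,\qquad 0<\lambda\le1,\qquad \theta=\lambda\sqrt{m/p}\le2,\qquad 0<\epsilon\le1.\tag{3}$$
Define $\omega=(k/p)^{1/3}$, $\eta=\max\{|\theta-1|,\omega\}$, and
$$N^*=\begin{cases}p^2\eta/\theta^2,&\theta\le1,\\ kp/\eta^2,&\theta>1.\end{cases}$$

For one user's matrix $X$, write $S=X^TX$. Its eigenvalues are $s_1\ge\dots\ge s_p$, with $s_i=\sigma_i^2$ and eigenvectors $q_i$. Let $\Pi_r=\sum_{i\le r}q_iq_i^T$.

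### 4.2 Main Results

**Theorem 1.** Under (3), for every $n\ge1$,
$$\mathcal M_n^{\rm Nint}\ge c\,k\min\Big\{1,\frac{N^*}{n\epsilon^2}\Big\}.$$

**Remark 1.** For $m=1$ the bound is of order $k\min\{1,p^3/(\lambda^2n\epsilon^2)\}$. In this model, Theorem 1 of [Wang and Xu, 2019] gives $kp/(\lambda^2n\epsilon^2)$ for $p/4\le k\le3p/4$, which is smaller by a factor $p^2$ for large $n$. Their Theorem 2 states an $(\epsilon,\delta)$-private upper bound of that smaller order, times $\log(1/\delta)$. No pure non-interactive protocol attains that order. The correct order results from deleting their factor $\lambda_1^2$, which is about $p^{-2}$ in their normalization.

The next algorithm matches Theorem 1. The universal constants $K$ (large) and $c_1$ (small) are fixed in Section 7.

---

**Algorithm 1** Local Spectral Mechanism

**Input:** $X_1,\dots,X_n$ and the parameters $k,\lambda,\epsilon$.

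1. User $i$ computes the following matrix from $X_i$ and divides it by its Frobenius norm to obtain $B_i$. In degenerate cases any symmetric matrix of norm one is used.
   - (a) If $\theta\ge1+K\omega$, the projector $\Pi_k$.
   - (b) If $\theta<1+K\omega$ and $\eta\le c_1$, the resolvent $G=(D+\eta^2I)^{-1}$, where $D=(\sigma_1I-S^{1/2})/\sqrt p$.
   - (c) Otherwise, $S^\circ=S-(\operatorname{tr}S/p)I$.
2. The user draws a standard Gaussian $\Gamma_i$ in the space of symmetric matrices with the Frobenius inner product.
3. The user sets $Z_i=\operatorname{sign}\operatorname{tr}(\Gamma_iB_i)$, flips it with probability $1/(1+e^\epsilon)$, and releases $(\Gamma_i,Z_i)$.
4. The server outputs the projector $\hat P$ on the top $k$ eigenvectors of $\hat A=\frac1n\sum_iZ_i\Gamma_i$.

---

**Theorem 2.** Algorithm 1 is non-interactive $\epsilon$-LDP. Under (3), for every $P$ and $n\ge1$,
$$\mathbb E\|\sin\Theta(\hat P,P)\|_F^2\le C\,k\min\Big\{1,\frac{N^*}{n\epsilon^2}\Big\}.$$

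**Remark 2.** If the $\Gamma_i$ are public, each user sends one bit. Option (c) is a form of covariance perturbation. Used alone, it gives Theorem 2 with $p^2/\theta^2$ in place of $N^*$ (Lemma 6). So covariance perturbation is optimal when $\theta\le1-c$ or $k\ge cp$. At the threshold, its guarantee can be improved by a factor of order $(p/k)^{1/3}$ and no more.

We do not treat $\theta>2$, $\lambda>1$, unknown $\lambda$, sparsity or interaction.

## 5 Estimates at the Spectral Edge

In this section $m\ge p/4$ and $k\le p/64$. Fix $P=VV^T$ with $V^TV=I_k$, and let $W$ be an $m\times p$ standard Gaussian matrix. For $\theta\in[0,4]$, let $\lambda=\theta\sqrt{p/m}$, which may now be as large as $8$. Put
$$X_\theta=W(I+\lambda P)^{1/2},\qquad \bar\sigma=\sqrt m+\sqrt p,\qquad x_i(\theta)=\frac{\sigma_i(X_\theta)-\bar\sigma}{\sqrt p}.$$

For $\theta\le\theta'$, the matrix $X_{\theta'}X_{\theta'}^T-X_\theta X_\theta^T$ is positive semidefinite of rank at most $k$. Hence
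$$\sigma_{i+k}(X_{\theta'})\le\sigma_i(X_\theta)\le\sigma_i(X_{\theta'}).\tag{4}$$
For any $\theta,\theta'$, we have $X_{\theta'}=X_\theta(I+hP)$, where $h$ is $(\theta'-\theta)\sqrt{p/m}$ times a factor in $[c,C]$. Testing Ky Fan's maximum principle on the singular vectors of $X_\theta$ gives
$$\sum_{i\le r}\big(\sigma_i(X_{\theta'})-\sigma_i(X_\theta)\big)\ge h\sum_{i\le r}\sigma_i(X_\theta)\,|Pq_i|^2.\tag{5}$$

**Lemma 1.**

(a) $\mathbb E\,x_1(\theta)_+\le C\big((\theta-1)_+^2+\omega^2\big)$.

(b) $\mathbb E\,x_r(0)_-\le C(r/p)^{2/3}$ for $1\le r\le p/128$.

(c) Let $\gamma\in[\omega,1/4]$. There are random orthonormal $k$-frames $\Phi$ in $\mathbb R^p$ and $\Psi$ in $\mathbb R^m$ such that $\operatorname{tr}V^T\Phi\ge k\sqrt\gamma/5$ and
$$\frac{k^{-1}\operatorname{tr}\Psi^TX_\theta\Phi-\bar\sigma}{\sqrt p}\ge c_*\gamma(\theta-1)-\zeta.$$
Here $c_*\in[1/36,3/2]$ is deterministic, $\zeta\ge0$, and $\mathbb E\zeta\le C\gamma^2$.

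*Proof.* **Gaussian comparison.** For unit $a$ and $y\in\Sigma^{1/2}\mathbb S^{p-1}$, compare $a^TWy$ with $|y|\,g\cdot a+g'\cdot y$, where $g,g'$ are independent standard Gaussian vectors. The increment variances of the second process exceed those of the first by at least $(|y|-|y'|)^2$. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\sigma_1(X_\theta)\le\mathbb E\max_{0\le t\le1}\Big\{|g|\sqrt{1+\lambda t^2}+3|Pg'|t+|P^\perp g'|\sqrt{1-t^2}\Big\}.$$
Write $|g|=\sqrt m+\xi_1$ and $|P^\perp g'|=\sqrt p+\xi_2$. Then $\mathbb E\xi_j\le0$ and $\mathbb E\xi_j^2\le C(1+k^2/p)$. Since $\sqrt{1-t^2}\le1-t^2/2-t^4/8$, the expression in braces is at most
$$\bar\sigma+\xi_1+\xi_2+\sqrt p\,(b_2t^2+b_1t-t^4/8),$$
where $b_2=(\theta-1)_+/2+(4|\xi_1|+|\xi_2|)/\sqrt p$ and $b_1=3|Pg'|/\sqrt p$. The polynomial is at most $C(b_2^2+b_1^{4/3})$. Thus
$$\mathbb Ex_1(\theta)\le C\big((\theta-1)_+^2+\omega^2\big).\tag{6}$$

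**Test frames.** Let $\gamma\in[\omega,1/4]$ and $L=\lceil1/\gamma\rceil$. Then $Lk/p\le2\gamma^2\le1/8$. Starting from $V_0=V$, define frames $U_j,V_j$ for $j<L$ by polar decompositions:

- $U_jA_j$ is the part of $WV_j$ orthogonal to $U_0,\dots,U_{j-1}$;
- $V_{j+1}A_j'$ is the part of $W^TU_j$ orthogonal to $V_0,\dots,V_j$.

Then $U_j^TWV_j=A_j$, $U_j^TWV_{j+1}=A_j'$, and the other blocks $U_i^TWV_j$ vanish. Each step reveals a fresh Gaussian block. So $\operatorname{tr}A_j$ and $\operatorname{tr}A_j'$ are independent nuclear norms of Gaussian matrices with $k$ columns and, respectively, $m-jk$ and $p-(j+1)k$ rows.

The nuclear norm of an $N\times k$ Gaussian matrix has variance at most $k$, by the Poincaré inequality. Its mean is at least $k\sqrt{N-k}$, since it dominates the trace of the triangular QR factor.

Take $w_0,\dots,w_{L-1}\ge0$ with $\sum w_j^2=1$, and set $w_L=0$. Let $\Phi_0=\sum w_jV_j$, $\Psi=\sum w_jU_j$ and $T=\operatorname{tr}\Psi^TW\Phi_0\ge0$. Using $2\sum w_jw_{j+1}=2-w_0^2-\sum(w_j-w_{j+1})^2$, we get
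$$\frac{\mathbb ET/k-\bar\sigma}{\sqrt p}\ge-\frac{w_0^2}2-\frac12\sum_j(w_j-w_{j+1})^2-C\gamma^2,\qquad \operatorname{Var}\frac{T}{k\sqrt p}\le\frac{2\max w_j^2}{kp}.\tag{7}$$
In both choices below, $\max w_j^2\le C\gamma$ and $\sum(w_j-w_{j+1})^2\le C\gamma^2$. As $1/p\le\gamma^3$, the variance in (7) is at most $C\gamma^4$.

**Parts (a) and (b).** Take $w_j\propto\min\{j+1,L-j\}$, so that $w_0^2\le C\gamma^3$. Apply (7) with rank $r\le p/64$ in place of $k$ and with $\gamma=(r/p)^{1/3}$. Ky Fan's principle yields
$$\frac1r\sum_{i\le r}x_i(0)\ge-\zeta_r,\qquad \zeta_r\ge0,\quad \mathbb E\zeta_r\le C(r/p)^{2/3}.$$
Since $x_1(\theta)\ge x_1(0)\ge-\zeta_1$, (6) implies (a). Also $x_r(0)\ge-2\zeta_{2r}-x_1(0)_+$. Now (a), with rank one, implies (b).

**Part (c).** Take $w_j\propto L-j$, so that $\gamma/2\le w_0^2\le3\gamma$. Let $\beta=\lambda/(1+\lambda)$ and $\Phi=\Sigma^{-1/2}\Phi_0/\sqrt{1-\beta w_0^2}$. This frame is orthonormal, and $\operatorname{tr}V^T\Phi\ge kw_0/3$. Moreover,
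$$\operatorname{tr}\Psi^TX_\theta\Phi\ge(1+\beta w_0^2/2)\,T.$$
Apply (7) and the identity $\beta\bar\sigma/\sqrt p-1=(\theta-1)/(1+\lambda)$. This gives (c) with $c_*=w_0^2/(2\gamma(1+\lambda))$. ∎

## 6 Proof of Theorem 1

Draw $P$ uniformly and let $\beta=\lambda/(1+\lambda)$. The posterior density $\pi_X$ is proportional to $e^{H}$, where $H(P)=\frac\beta2\operatorname{tr}SP$. Write $\langle\cdot\rangle$ for posterior expectation and $M=\langle P\rangle$. Integration by parts and (1) give, for any symmetric $A$ depending on $X$,
$$p\langle\operatorname{tr}AP\rangle-k\operatorname{tr}A=\beta\langle\operatorname{tr}(PAP^\perp SP)\rangle.\tag{8}$$

Invariance under sign changes of the $q_i$ shows that $M=\sum\mu_iq_iq_i^T$. Exchanging $q_i$ and $q_j$ decreases $H$ by $\frac\beta2(s_i-s_j)(P_{ii}-P_{jj})$, in eigenbasis coordinates. Hence $\mu_1\ge\dots\ge\mu_p\ge0$. Since $\operatorname{tr}M=k$, we also have $\|M\|_F^2\ge k^2/p$.

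### 6.1 Reduction to Bounded Queries

For measurable $f$, let $F(P)=\mathbb E_Pf(X)$, and define
$$\mathcal I=\sup_{|f|\le1}\int|\nabla F|^2\,dP.$$

**Lemma 2.** $\mathcal M_n^{\rm Nint}\ge ck\min\{1,kp^2/(n\epsilon^2\mathcal I)\}$. Moreover, $\mathcal I\le p\theta^2$.

*Proof.* Fix the seed. The density $\ell_i(z\mid X)$ of $Q_i(\cdot\mid X)$ with respect to $Q_i(\cdot\mid0)$ can be taken in $[e^{-\epsilon},e^\epsilon]$. For each $z$, the function $(\ell_i(z\mid\cdot)-1)/(e^\epsilon-1)$ is therefore bounded by one.

Let $r_P$ be the density of all messages. Fisher information adds over independent users, so
$$\mathcal J:=\mathbb E|\nabla\log r_P|^2\le ne^\epsilon(e^\epsilon-1)^2\,\mathcal I.$$
Let $\mathcal R$ be the Bayes risk of $\hat P$. By (1), $|\nabla g_{\hat P}|^2\le4(k-\operatorname{tr}\hat PP)$. Integration by parts gives
$$2p\,(k-k^2/p-\mathcal R)=\mathbb E[-\Delta g_{\hat P}]=\mathbb E[\nabla g_{\hat P}\cdot\nabla\log r_P]\le2\sqrt{\mathcal R\mathcal J}.$$
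As $k\le3p/4$, either $\mathcal R\ge k/8$ or $\mathcal R\ge k^2p^2/(64\mathcal J)$. Averaging over the seed proves the first claim.

The score of $X$ in any unit tangent direction has variance $m\lambda^2/(1+\lambda)$. Cauchy–Schwarz gives $|\nabla F|^2\le m\lambda^2=p\theta^2$. ∎

It remains to prove
$$\mathcal I\le Ck\theta^2/\eta\quad(\theta\le1),\qquad\qquad\mathcal I\le Cp\eta^2\quad(\theta>1).\tag{9}$$

The next lemma shows that the posterior mean controls every bounded query, whatever its degree.

**Lemma 3.** There is a universal $c_0\in(0,1/64]$ such that $k\le c_0p$ implies
$$\mathcal I\le C\,\frac pk\,(\mathbb E\|M\|_F)^2.$$

*Proof.* Let $P,P'$ be independent posterior draws. Put
$$\rho_\alpha=\langle\phi_\alpha(P,P')\rangle=\frac{\|(\pi_X)_\alpha\|_2^2}{\dim\mathcal H_\alpha},\qquad J(X)=\sup_\alpha\Lambda_\alpha\rho_\alpha,$$
where a subscript $\alpha$ on a function denotes projection onto $\mathcal H_\alpha$.

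Consider a finite sum $\psi=\sum\sqrt{\Lambda_\alpha}\,\psi_\alpha$ with $\psi_\alpha\in\mathcal H_\alpha$ and $\sum\|\psi_\alpha\|_2^2\le1$. Then $\int F\psi\,dP=\mathbb E[f(X)\langle\psi\rangle]\le\mathbb E|\langle\psi\rangle|$. The marginal law of $X$ is invariant under $X\mapsto XO$ for orthogonal $O$. By Schur orthogonality, the average of $\langle\psi\rangle^2$ over $O$ is $\sum\Lambda_\alpha\rho_\alpha\|\psi_\alpha\|_2^2\le J(X)$. Taking the supremum over $\psi$ gives
$$\sqrt{\mathcal I}\le\mathbb E\sqrt{J(X)}.\tag{10}$$

**Large eigenvalues of $-\Delta$.** Let $b=\beta(s_1-s_p)$. Since $|\phi_\alpha|\le1$,
$$\Lambda_\alpha\sqrt{\rho_\alpha}\le\|\Delta\pi_X\|_1\le\big\|\Delta H+|\nabla H|^2\big\|_\infty\le kb(b+p).\tag{11}$$
Gaussian covariance concentration and $m\lambda^2\le4p$ give $\Pr(b>C_0(p+t))\le2e^{-p-t}$ for $t\ge0$ and a universal $C_0$. By (11) and $\rho_\alpha\le1$, the event $b>C_0p$ contributes at most $C$ to (10).

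Assume from now on that $b\le C_0p$. Then (11) gives $\Lambda_\alpha\rho_\alpha\le C$ whenever $\Lambda_\alpha\ge p^6$.

**The first harmonic.** For $\alpha=(1)$, we have $\Lambda_\alpha=2p$ and $\phi_\alpha=(\operatorname{tr}PP'-k^2/p)/(k-k^2/p)$. Hence $\Lambda_\alpha\rho_\alpha\le4p\|M\|_F^2/k$.

**The remaining harmonics.** Let $|\alpha|\ge2$ and $\Lambda_\alpha<p^6$. In (2), let $z_j=x_j+\mathrm iy_j$ and $\xi_j=|P'x_j|^2+|P'y_j|^2$. The vectors $\bar z_1,\dots,\bar z_k,z_j$ are orthogonal and have squared norm two. Bessel's inequality for $P'z_j$ gives
$$|Y^TP'z_j|^2\le\xi_j(2-\xi_j)\le1.$$
By Hadamard's inequality, the product in (2) has modulus at most $\prod_j(\xi_j(2-\xi_j))^{\alpha_j/2}$. The $\xi_j$ are identically distributed, so Hölder's inequality gives
$$\rho_\alpha\le\mathbb E\big[(\xi_1(2-\xi_1))^{|\alpha|/2}\mid X\big].\tag{12}$$
Also $\mathbb E[\xi_1\mid X]\le\|M\|_F^2/k+k/(p-k)\le3\|M\|_F^2/k$.

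We next bound the upper tail of $\xi_1$. Given $X,P',x_2,\dots,x_k$, the vector $x_1$ has density at most $e^{b/2}$ on a unit sphere in $p-k+1$ dimensions. Since $P'$ has rank $k\le p/4$,
$$\Pr(|P'x_1|^2>1-2t\mid X)\le e^{C_0p/2}(Ct)^{p/4}$$
for small $t$. Fix a universal $t>0$ that makes this at most $e^{-p}$. The vector $y_1$ is uniform on the unit sphere of $\ker P$. So $\Pr(|P'y_1|^2>t\mid X)\le e^{-cp}$ if $c_0$ is small enough.

On $\xi_1\le1-t$ we have $\xi_1(2-\xi_1)\le1-t^2$. Using $\Lambda_\alpha\le6p|\alpha|^2$ in (12), we obtain
$$\Lambda_\alpha\rho_\alpha\le12p|\alpha|^2(1-t^2)^{|\alpha|/2-1}\,\mathbb E[\xi_1\mid X]+2p^6e^{-cp}\le C\frac pk\|M\|_F^2+C.$$
All additive constants are absorbed because $p\|M\|_F^2/k\ge1$. Substituting into (10) proves the lemma. ∎

### 6.2 At and Above the Threshold

**Lemma 4.** If $k\le p/64$ and $1/2\le\theta\le2$, then
$$\mathbb E\|M\|_F\le C\sqrt k\,\big((\theta-1)_++\omega\big).$$

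*Proof.* Here $m\ge p/4$, so Section 5 applies. For $r\le p/128$, set $\gamma=(\theta-1)_++\omega+(r/p)^{1/3}$ and $\theta'=\theta+\gamma\le4$. By (4) and telescoping, the left side of (5) is at most
$$\min\{r,k\}\sqrt p\,\big(x_1(\theta')-x_r(0)\big).$$
On the event $x_r(0)\ge-1$ we have $\sigma_r(X_\theta)\ge\sqrt m$. The right side of (5) is then at least $c\gamma\sqrt p\operatorname{tr}P\Pi_r$. By Lemma 1(b), the complementary event has probability at most $C\gamma^2$. Lemma 1(a,b) now gives
$$\mathbb E\sum_{i\le r}\mu_i=\mathbb E\operatorname{tr}P\Pi_r\le C\min\{r,k\}\,\gamma.$$
The bound on $\mathbb E\sum_{i\le r}\mu_i$ is trivial for $r>p/128$. Since the $\mu_i$ decrease,
$$\|M\|_F\le2\sum_{r=1,2,4,\dots}r^{-1/2}\sum_{i\le r}\mu_i,$$
where $r\le p$. After taking expectations, the terms decay geometrically on both sides of $r=k$. This proves the lemma. ∎

### 6.3 Below the Threshold

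**Lemma 5.** Let $k=1$, let $p$ exceed a universal constant, and suppose $\tau=1-\theta\ge p^{-1/3}/4$. Then $\mathcal I\le C\theta^2/\tau$.

*Proof.* Write $P=vv^T$.

**Case $\theta\le1/2$.** Let $L_v$ be the likelihood ratio against $\lambda=0$. A Gaussian integral gives
$$\mathbb E_0L_vL_{v'}=\kappa(v\cdot v'),\qquad \kappa(t)=(1-\lambda^2t^2)^{-m/2}.$$
For $\psi$ as in Lemma 3, Cauchy–Schwarz and the Funk–Hecke formula give
$$\Big(\int F\psi\Big)^2\le\mathbb E_0\Big(\int L_v\psi\Big)^2\le\sup_\alpha\Lambda_\alpha\int\kappa\,\phi_\alpha.$$
For $\alpha\ne0$, we have $\|\phi_\alpha\|_2^2=1/\dim\mathcal H_\alpha\le2/p^2$. Integrating by parts gives $\mathcal I\le C\|\Delta\kappa\|_2/p$.

Now $\Delta\kappa=(1-t^2)\kappa''-(p-1)t\kappa'$. Since $1-\lambda^2t^2\ge(1-t^2)^{\lambda^2}$ and $m\lambda^2\le p/4$,
$$|\Delta\kappa|\le Cp\theta^2(1+pt^2)(1-t^2)^{-p/8-2}.$$
The density of $t$ is at most $C\sqrt p\,(1-t^2)^{(p-3)/2}$. For large $p$, the boundary terms above therefore vanish and $\|\Delta\kappa\|_2\le Cp\theta^2$. Thus $\mathcal I\le C\theta^2$.

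**Case $\theta\ge1/2$.** Let $\chi=\mathbb E\|M\|_F^2=\mathbb E\,v^TMv$. Equation (8) with $A=M$ reads
$$p\chi-1=\beta\,\mathbb E\,v^TMP^\perp Sv.\tag{13}$$
Given $v$ and $y=Xv$, the matrix $XP^\perp$ is standard Gaussian on $v^\perp$, and $P^\perp Sv=(XP^\perp)^Ty$. Let $uu^T$ denote an independent posterior draw. Then $\partial H(uu^T)/\partial X_{aj}=\beta(Xu)_au_j$. Gaussian integration by parts in $XP^\perp$ turns (13) into
$$p\chi-1=\beta^2\,\mathbb E\Big[v^TSMv-\big\langle(v^TSu)(v\cdot u)^3\big\rangle-v^TSMP^\perp Mv\Big].$$

Both subtracted terms have nonnegative expectation. Given $X$, the projectors $vv^T$ and $uu^T$ are independent and identically distributed. So the first has conditional mean $\|\langle S^{1/2}u\otimes u^{\otimes3}\rangle\|^2$. In the eigenbasis of $S$, the second equals
$$\sum_is_i\mu_i^2v_i^2-\Big(\sum_is_i\mu_iv_i^2\Big)\Big(\sum_i\mu_iv_i^2\Big).$$
This is nonnegative by Chebyshev's association inequality, because $s_i\mu_i$ and $\mu_i$ both decrease.

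Next, $v^TSMv=v^TMP^\perp Sv+|y|^2v^TMv$. Using (13) again,
$$(1-\beta)(p\chi-1)\le\beta^2\,\mathbb E\big[|y|^2v^TMv\big].$$
The variable $Q=|y|^2/(1+\lambda)$ is chi-squared with $m$ degrees of freedom, and $0\le v^TMv\le1$. Therefore
$$p\chi-1\le\lambda^2\,\mathbb E[Q\,v^TMv]\le p\theta^2(1+\tau)\chi+\lambda^2\,\mathbb E\big(Q-m(1+\tau)\big)_+.$$
As $m\ge p/4$, the last term is at most $Cp\,e^{-cp\tau^2}\le C$. Also $\theta^2(1+\tau)\le1-\tau$. Hence $p\chi\le C/\tau$, and Lemma 3 completes the proof. ∎

### 6.4 Completing the Proof

Decrease $c_0$ so that $1/(2c_0)$ exceeds the constant in Lemma 5. We verify (9) in three cases.

If $k>c_0p$, then $c\le\eta\le1$, and (9) follows from $\mathcal I\le p\theta^2$.

If $k\le c_0p$ and $\theta\ge1-\omega$, Lemmas 3 and 4 give $\mathcal I\le Cp\eta^2$. When $\theta\le1$, we have $\eta=\omega$, and this bound equals $Ck/\eta$. So (9) holds.

Finally, let $k\le c_0p$ and $\theta<1-\omega$. Write $P=\sum_jv_jv_j^T$ for a uniform frame. Then $|\nabla F|^2=\sum_j|\nabla_jF|^2$, where $\nabla_j$ moves $v_j$ orthogonally to the other frame vectors.

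Fix those other vectors and average $f$ over the data coordinates in their span. What remains is a bounded query in a rank-one model of dimension $p'=p-k+1$. Its signal strength satisfies $\theta'=\theta\sqrt{p/p'}\le\theta(1+\omega^3)$. Hence
$$1-\theta'\ge(1-\theta)/2\ge p'^{-1/3}/4.$$
Lemma 5 bounds each of the $k$ terms, in mean, by $C\theta^2/(1-\theta)$. This proves (9), and Lemma 2 gives Theorem 1. ∎

## 7 Proof of Theorem 2

The matrix $\Gamma_i$ is independent of the data, and $Z_i$ is a randomized response. So the algorithm is $\epsilon$-LDP for all inputs.

Each local statistic $B$ is rotation equivariant almost surely. Thus $\mathbb EB=aP+a'I$, where
$$a\,k(1-k/p)=\mathbb E\Big[\operatorname{tr}PB-\frac kp\operatorname{tr}B\Big].\tag{14}$$
Also $\mathbb E\hat A=\sqrt{2/\pi}\tanh(\epsilon/2)\,\mathbb EB$. Multiplying $Z_i\Gamma_i$ by an independent random sign produces a standard Gaussian symmetric matrix. Symmetrization therefore gives $\mathbb E\|\hat A-\mathbb E\hat A\|_{\rm op}^2\le Cp/n$.

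The Davis–Kahan theorem, in the form of [Yu *et al.*, 2015], bounds $\|\sin\Theta\|_F$ by $2\sqrt k$ times the operator norm of the error, divided by the population eigengap. For $a>0$ it yields
$$\mathbb E\|\sin\Theta(\hat P,P)\|_F^2\le\frac{Ckp}{n\epsilon^2a^2}.\tag{15}$$

**Lemma 6.** For suitable universal $K$ and $c_1$:

(a) The projector has $a\ge c\eta/\sqrt k$ if $\theta\ge1+K\omega$.

(b) The resolvent has $a\ge c/\sqrt{p\eta}$ if $\eta\le c_1$.

(c) The centered covariance has $a\ge c\theta/\sqrt p$ throughout (3).

This lemma implies the theorem. Indeed, when $1<\theta<1+K\omega$ we have $\eta^2/k\le K^3/(p\eta)$. So $a^2\ge cp/N^*$ in each branch of Algorithm 1. Now apply (15) and the trivial bound $k$.

*Proof of (a).* With $K\ge4$, Section 5 applies. Use Lemma 1(c) with $\gamma=c_2\eta$, where $c_2$ is a small constant. Then choose $K\ge1/c_2$ large, and use Lemma 1(a) at $\theta=1$. We obtain
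$$\mathbb E\sum_{i\le k}\big(x_i(\theta)-x_i(1)\big)\ge k\big(c_2\eta^2/36-Cc_2^2\eta^2-C\omega^2\big)\ge ck\eta^2.$$
Inequality (5) with $\theta'=1$ gives $\mathbb E[\sigma_1\operatorname{tr}P\Pi_k]\ge c\sqrt m\,k\eta$. Since $m\ge p$, we have $\mathbb E[\sigma_1;\sigma_1>5\sqrt m]\le C\sqrt m\,e^{-p/2}$. Hence
$$\mathbb E\operatorname{tr}P\Pi_k-k^2/p\ge k\big(c\eta-Ce^{-p/2}-\omega^3\big).$$
The last two terms in parentheses are at most $C\omega\le C\eta/K$. Enlarge $K$ and apply (14). ∎

*Proof of (b).* With $c_1\le1/4$, Section 5 applies. We bound $\operatorname{tr}PG$ from below and $\|G\|_F$ from above.

**Step 1: the signal.** Take $\Phi,\Psi$ from Lemma 1(c) with $\gamma=\eta$. Expand $X$ in singular vectors and apply the arithmetic–geometric mean inequality to each term. This gives
$$\operatorname{tr}\Psi^TX\Phi\le k\sigma_1-\tfrac12\sqrt p\operatorname{tr}\Phi^TD\Phi.$$
By Lemma 1(a,c), $\mathbb E\operatorname{tr}\Phi^TG^{-1}\Phi\le Ck\eta^2$. Markov's inequality and Cauchy–Schwarz show that, with probability at least $0.8$,
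$$\operatorname{tr}PG\ge\frac{(\operatorname{tr}V^T\Phi)^2}{\operatorname{tr}\Phi^TG^{-1}\Phi}\ge\frac{ck}\eta.\tag{16}$$

**Step 2: the norm.** In this step, $\sigma_i,s_i,q_i$ refer to $W$. Put $g_i=((\sigma_1-\sigma_i)/\sqrt p+\eta^2)^{-2}$. By (4),
$$\|G\|_F^2\le k\eta^{-4}+\sum_ig_i\le p/\eta+\sum_ig_i.$$

To bound the sum, we probe $W$ with an auxiliary rank-one spike along a fixed unit vector $u$. Use the strengths $1$ and $1+K_1\eta$, that is, the spikes $\lambda'=\sqrt{p/m}$ and $\lambda''=(1+K_1\eta)\lambda'$. Let $\sigma'$ and $\sigma''$ be the resulting top singular values.

Choose the constant $K_1$ large, and then $c_1\le1/K_1$. Apply Lemma 1 with rank one and $\gamma=\eta$, together with Markov's inequality. With probability at least $0.8$,
$$\sigma''\ge\max\{\sigma',\bar\sigma\}+\sqrt p\,\eta^2,\qquad \sigma''-\sigma_1\le C\sqrt p\,\eta^2.\tag{17}$$

Let $t_i=(u\cdot q_i)^2$. The eigenvalue equation for a rank-one perturbation is $\sum_it_is_i/(\sigma'^2-s_i)=1/\lambda'$, and likewise for $\sigma''$. Subtracting the two equations gives
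$$(\sigma''^2-\sigma'^2)\sum_i\frac{t_is_i}{(\sigma''^2-s_i)^2}\le\frac1{\lambda'}-\frac1{\lambda''}\le K_1\eta\sqrt{m/p}.$$
On (17), $\sigma''^2-\sigma'^2\ge\sqrt{mp}\,\eta^2$. The displayed sum is therefore at most $K_1/(p\eta)$.

On the same event, $\sigma''-\sigma_i\le C\sqrt p\,g_i^{-1/2}$. If $\sigma_i\ge\sigma''/2$, this implies $g_i\le Cp\,s_i/(\sigma''^2-s_i)^2$. Otherwise it implies $g_i\le C$. Hence $\sum_it_ig_i\le C/\eta$.

Given the singular values, $(t_i)$ has the law of $(\xi_i^2/|\xi|^2)$ for a standard Gaussian $\xi\in\mathbb R^p$. Here we choose a uniformly random basis of $\ker W$ if needed. The bound $\mathbb Ee^{-s\sum g_i\xi_i^2}\le(1+2s\sum g_i)^{-1/2}$ and Markov's inequality show that $\sum t_ig_i\ge c\sum g_i/p$ with probability at least $0.9$. Thus $\|G\|_F^2\le Cp/\eta$ with probability at least $0.7$.

**Step 3.** This event and (16) hold together with probability at least $1/2$. Since $G\succ0$, we get $\mathbb E\operatorname{tr}PB\ge c_3k/\sqrt{p\eta}$, where $c_3$ does not depend on $c_1$. Also $\operatorname{tr}B\le\sqrt p$. Taking $c_1\le c_3^2/4$ and applying (14) proves (b). ∎

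*Proof of (c).* Apply (8) with $A=B=S^\circ/\|S^\circ\|_F$. By equivariance and Cauchy–Schwarz,
$$p\,\mathbb E\operatorname{tr}PB=\beta\,\mathbb E\frac{\|P^\perp SP\|_F^2}{\|S^\circ\|_F}\ge\beta\,\frac{(\mathbb E\|P^\perp SP\|_F)^2}{\mathbb E\|S^\circ\|_F}.$$
We have $\mathbb E\|P^\perp SP\|_F^2=(1+\lambda)mk(p-k)$. This squared norm is a Gaussian polynomial of degree four. Hypercontractivity therefore gives $(\mathbb E\|P^\perp SP\|_F)^2\ge cmkp$. Also,
$$\mathbb E\|S^\circ\|_F^2\le\mathbb E\|S-mI\|_F^2=m\big(\operatorname{tr}\Sigma^2+(\operatorname{tr}\Sigma)^2\big)+m^2\lambda^2k\le Cmp^2.$$
By (14), $a\ge c\lambda\sqrt m/p=c\theta/\sqrt p$. ∎
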